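\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\def\done{\hspace*{\fill} \rule{1.8mm}{2.5mm}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}

\begin{document}
\title{Ladder Height Analysis of Buffer Starvation with Application to Prefetching under Unknown Renewal ON/OFF Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a media player should prefetch when it does not know the traffic law. The traffic consists of i.i.d.\ ON/OFF cycles. ON periods and complete outages have arbitrary distributions. An OFF period that still delivers content must have a duration with a nonincreasing density. The file is either infinite, on a stable channel, or has an exponential size that is not announced. The cost is the number of prefetching phases plus a multiple of the avoidable waiting time.

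We determine the minimum cost over all causal policies that know the law, up to a constant factor, by a formula in the ladder heights of the traffic. We then give one rule that attains this minimum up to a constant factor with \emph{no knowledge of the law}. The factor is absolute for an infinite file. Otherwise it depends only on the gap between the OFF rates and the playback rate. No such rule exists if the density condition is dropped, or for three-state Markov channels.

For two-rate traffic whose OFF periods deliver content and have tail index $\alpha\in(1,2)$, we obtain the exact growth exponent of the optimal cost in the mean file size. At traffic intensity at least one, every fixed threshold loses a power of that size. At intensity one with light-tailed ON periods, the exponent changes form when $\alpha$ is the golden ratio.
\end{abstract}

\section{Introduction}

A playout buffer trades waiting against starvation. A player that resumes too early is soon interrupted again, and one that resumes too late has kept the viewer waiting for nothing. Xu et al.\ \cite{Xu} computed the distribution of the number of starvations for Poisson and exponential ON/OFF arrivals. They used their analysis to ask how much a player should prefetch, and answered with the best threshold for a given traffic law.

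Two issues remain. A policy that reacts to the history of the session may be much better than any threshold. Moreover, the player seldom knows the law. Both issues are acute for bursty traffic, whose ON and OFF periods are often heavy-tailed \cite{Willinger}. The cost may then be governed by periods longer than any seen so far.

The goal of this paper is a \emph{single prefetching rule that competes with the best policy designed for the true law}. We work with i.i.d.\ ON/OFF cycles under assumptions (A1)--(A3) of Section \ref{sec:model}. In brief, slow periods have a nonincreasing density, and the file is infinite or of unannounced exponential size. No moment condition is imposed. The traffic model contains the M/M/1, M/D/1 and interrupted Poisson queues of \cite{Xu}, and every other GI/GI/1 playout queue.

The rule monitors the \emph{slack}, which is the waiting time spent so far minus the waiting time that the channel has forced so far. After the $j$th starvation it waits until the slack costs as much as $j$ starvations. If starvations repeat within one slow period, it raises the target according to the sizes of earlier shortages. The analysis rests on the fact that each record shortage has the same chance of being the last one. The number of past shortages therefore estimates the risk of wasting slack, at all scales at once.

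Our results are the following.

\begin{itemize}
\item Under (A1)--(A3), every causal policy costs at least a constant times an explicit quantity $\Psi$ (Theorem \ref{th:lower}).

\item Our rule costs at most $41\Psi$ (Theorem \ref{th:upper}). Its ratio to the optimum is bounded by an absolute constant for an infinite file. For an exponential file the bound is divided by the gap $\delta$ between the OFF rates and the playback rate. The constants are large and not optimized. For GI/GI/1 queues the ratio is at most $28$.

\item No bounded ratio is possible for deterministic slow periods, nor for three-state Markov channels (Proposition \ref{prop:needed}).

\item For two-rate traffic with tail index in $(1,2)$ and a positive OFF rate, we find the exponents of the optimal cost and of the best fixed threshold at every traffic intensity (Theorem \ref{th:heavy}).
\end{itemize}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:ladder} sets up the model and proves the lower bound, and Section \ref{sec:rule} analyzes the rule. Section \ref{sec:heavy} treats heavy-tailed traffic, with examples in Section \ref{sec:num}. Section \ref{sec:conclusion} concludes.

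\section{Related Work}
\label{sec:related}

The closest work is \cite{Xu}, from which we take the prefetching model and the scenarios of infinite and exponential file size. ParandehGheibi et al.\ \cite{Parandeh} give tight bounds on the start-up buffer needed for a target interruption probability under Poisson arrivals. Combes et al.\ \cite{Combes} study such limits for multipath streaming. Luan et al.\ \cite{Luan} analyze a G/G/1 playout buffer by diffusion approximation. Ye et al.\ \cite{Ye} approximate long-range dependent traffic by a Markov fluid, and compute the distribution of starvations for a fixed threshold. Adaptive rebuffering has been treated by dynamic programming for a known channel \cite{Liang}, and by a sliding-window heuristic \cite{Bethan}.

We borrow several ideas from other fields. Balancing a fixed cost against an accumulated cost is a standard device in online algorithms \cite{Dooly}. In stochastic lot-sizing it gives constant-factor guarantees when the conditional law of future demand is known \cite{Levi,LeviShi}. The square-root spacing of pauses inside a long slow period parallels optimal inspection schedules \cite{Keller}. The estimate of a renewal function by a truncated mean is due to Erickson \cite{Erickson}. Our asymptotics use classical fluctuation theory \cite{Feller,Veraverbeke}.

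This paper differs from these works in three respects: i) the benchmark is the best causal policy for the true law; ii) the rule does not use that law, and its guarantee is uniform over a nonparametric class; iii) heavy tails are treated directly, without a Markov approximation.

\section{Starvation Analysis Using Ladder Heights}
\label{sec:ladder}

In this section, we split a session into independent rounds and bound the cost of every policy from below.

\subsection{System Description}
\label{sec:model}

Content is measured in playback time, so the playback rate is $1$. We let $A(t)$ be the content received by time $t$. The traffic is a succession of cycles, each made of an ON period followed by an OFF period.

An ON period has a finite duration, possibly zero, during which $A(t)-t$ is nondecreasing. Jumps are allowed. An OFF period has a positive finite duration, during which $A$ grows at a constant rate $r\in[0,1)$. This rate may vary from cycle to cycle. We call an OFF period \emph{slow} if $r>0$. Our assumptions are as follows.

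\begin{itemize}
\item[(A1)] The cycles are i.i.d., and a cycle delivers content with positive probability.
\item[(A2)] Given the ON period and the rate $r$, if $r>0$ the OFF duration has a nonincreasing density on $(0,\infty)$.
\item[(A3)] One of two cases holds. In the first, the file size $\tau$ is exponential with mean $N=1/\theta$, independent of the traffic, and $r\le1-\delta$ for a constant $\delta\in(0,1]$. In the second, the file is infinite and $\sup_t(t-A(t))<\infty$ almost surely. We then put $\theta=0$ and $\delta=1$.
\end{itemize}

Exponential, hyperexponential and Pareto (Lomax) durations satisfy (A2). A GI/GI/1 playout queue is the case $r=0$ in which each ON period is the instantaneous arrival of one packet. Interrupted Poisson arrivals are included because they form a renewal process \cite{Kuczura}.

The download ends at time $\zeta$, and only then does the player learn $\tau$. For an infinite file, $\zeta=\infty$. A \emph{policy} observes $A$ and the boundaries of the OFF periods as they occur. It may randomize and may pause at any time, with finitely many switches in bounded time. The session starts with a pause, possibly of zero length. We let $S$ be the number of later pauses. A \emph{phase} is a maximal interval of pausing or of playing, so there are at most $S+1$ phases of each kind.

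We denote by $W(t)$ the time spent paused up to $t$, and define
\[
Z(t)=t-A(t),\qquad M(t)=\sup_{s\le t}Z(s)^+ .
\]
The buffer content $W-Z$ must stay nonnegative. Since $W$ is nondecreasing, this means that the \emph{slack}
\[
\sigma(t)=W(t)-M(t)
\]
is nonnegative. The slack is continuous. It is nondecreasing during pauses and nonincreasing during playback.

Every policy waits at least $D=M(\zeta)$ in total. A clairvoyant player could wait exactly $D$ at the start and never starve. The avoidable waiting time is therefore $\sigma(\zeta)$. Given a weight $\gamma>0$, the cost of a policy is
\begin{equation}
C=\E\big[1+S+\gamma\,\sigma(\zeta)\big].
\label{eq:cost}
\end{equation}
We let $C^*$ be its infimum over all policies, including those that depend on the traffic law.

\subsection{A Round Level Model}

The function $M$ can increase only on a final portion of an OFF period. We call such a portion a \emph{run}. The ends of the runs cut time into \emph{rounds}. A round is \emph{complete} if it ends and the cycles up to its end do not finish the file. The first round that is not complete is \emph{final}, and we truncate it at $\zeta$.

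At the end of a complete round we have $Z=M$, a new cycle begins, and the remaining file size has its original law. Hence the rounds are i.i.d.\ until the final one. We let $p$ be the probability that a round is final; it is positive by (A1) and (A3). We let $K$ be the number of complete rounds, so that $\E[K+1]=1/p$. The starting instants of the $K+1$ rounds are called \emph{epochs}.

Round $i$ is described by three numbers.
\begin{itemize}
\item Its \emph{height} $H_i$ is the increase of $M$ during the round.
\item Its \emph{gain} $G_i$ is its duration minus $H_i$.
\item Its \emph{size} is $a_i=rH_i$, where $r$ is the rate during its run. The size is zero if there is no run.
\end{itemize}
Playing throughout the round lowers the slack by $H_i$, and pausing throughout raises it by $G_i$. We have $a_i\le\min(H_i,G_i)$, and $a_i$ is at most the content delivered during the run.

Inside a run with $r>0$, we use the size $a$ reached so far as a clock. Then $da=r(1-r)\,dt$, and
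\begin{equation}
\frac{d\sigma}{da}=\frac1{1-r}\ \text{ if paused},\qquad \frac{d\sigma}{da}=-\frac1r\ \text{ if playing}.
\label{eq:slopes}
\end{equation}
In particular, raising the slack from $0$ to $z$ and playing it back to $0$ takes size exactly $z$.

For $z>0$ we count rounds at scale $z$ by
\[
\hat n_i(z)=1+\sum_{l<i}\min(H_l/z,1),\qquad n_H(z)=\E\,\hat n_{K+1}(z).
\]
We define $n_G$ in the same way from the gains, and put $n=\min(n_H,n_G)$. These functions are continuous, nonincreasing and at least $1$. Each becomes nondecreasing when multiplied by $z$.

We now define three costs. First, we let $x_*$ solve $\gamma x=n(x)$, and set $B=\gamma x_*\ge1$. Since $a_i\le\min(H_i,G_i)$,
\begin{equation}
\E\,\#\{i\le K+1:\ a_i\ge x_*\}\le B.
\label{eq:few}
\end{equation}
Second, for $a>0$ we let $\Delta(a)$ solve $\gamma\Delta^2=a\,n_H(\Delta)$, and set
\[
\varphi(a)=\frac{a}{\Delta(a)}=\frac{\gamma\Delta(a)}{n_H(\Delta(a))},\qquad \varphi(0)=0 .
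\]
Both $\Delta$ and $\varphi$ are nondecreasing, $\varphi(a)/a$ is nonincreasing, and $\varphi(a)\le\sqrt{\gamma a}$. The second cost is
\[
L=\E\sum_{i\le K}\varphi(a_i)\1\{a_i\ge x_*\}.
\]
Third, we let $\omega$ be the probability that the final round contains a run. The file ends at rate $\theta$ per unit of delivered content, so for $\theta>0$
\begin{equation}
\omega=\theta\,\E[\text{content delivered during runs}].
\label{eq:omega}
\end{equation}
We put $\Delta_\theta=(\gamma\theta)^{-1/2}$ and $\Lambda=\gamma\Delta_\theta=\sqrt{\gamma/\theta}$. If $\theta=0$, then $\Delta_\theta=\Lambda=\infty$ and $\omega=0$, and we read $\omega\Lambda$ as $0$.

The quantity that governs the optimal cost is
\begin{equation}
\Psi=\min\{\,1+\Lambda,\ B+L+\omega\Lambda\,\}.
\label{eq:psi}
\end{equation}
Here $B$ accounts for the many short shortages, $L$ for the long slow periods, and $\omega\Lambda$ for files that end during a shortage.

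For the next lemma, we define
\[
U_H(z)=\sum_{k\ge0}\P(K\ge k,\ H_1+\dots+H_k\le z),
\]
and $U_G$ likewise. We also write $\varrho_i(z)=\hat n_i(z)/n_H(z)$.

\begin{lemma}
\label{lem:renewal}
For every $z>0$,
\begin{equation}
1\le p\,U_H(z)\,n_H(z)\le2,
\label{eq:renewal}
\end{equation}
and the same holds for $G$. For $s=2$ and $s=-1/2$ we have $\E\,\varrho_{K+1}(z)^s\le3$. Moreover, for measurable functions $f\ge0$ and $z(\cdot)>0$,
\begin{equation}
\E\sum_{i\le K}f(a_i)\,\varrho_i(z(a_i))^s\le3\,\E\sum_{i\le K}f(a_i).
\label{eq:average}
\end{equation}
\end{lemma}
\noindent\textbf{Proof:}
We put $\xi_l=\min(H_l/z,1)$ for a complete round and $\xi_l=1$ for the final one. Then $X:=\hat n_{K+1}(z)=\sum_{l\le K+1}\xi_l$. We abbreviate $m=n_H(z)$. Wald's identity gives $\E\xi_1=pm$.

Stop at the first round that is final or that brings the total height above $z$. The mean index of this round is $U_H(z)$, and the sum of the $\xi_l$ up to it lies in $[1,2]$. Wald's identity yields \eqref{eq:renewal}. The proof for $G$ is identical.

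Next, $X^2\le\sum_l\xi_l(1+2\sum_{l'>l}\xi_{l'})$. The inner sum has conditional mean at most $m$, so $\E X^2\le m(1+2m)\le3m^2$.

For $t\ge1$, let $\nu$ be the first round that is final or that brings $\sum\xi_l$ above $t$. Then $pm\,\E\nu\le t+1$, and
\[
\P(X\le t)\le\P(\text{round $\nu$ is final})=p\,\E\nu\le 2t/m .
\]
Since $X\ge1$, this holds for all $t>0$. Hence $\E(X/m)^{-1/2}\le\int_0^\infty\min(1,2u^{-2})\,du<3$.

Finally, given that the first $i-1$ rounds are complete, round $i$ is independent of $\hat n_i$. The left side of \eqref{eq:average} is therefore the integral of
\[
f(a)\sum_{i\ge1}\E[\varrho_i(z(a))^s;\,K\ge i-1]
\]
against $\P(a_1\in da,\,K\ge1)$. The sum equals $p^{-1}\E\,\varrho_{K+1}(z(a))^s\le3/p$. With $s=0$ it equals $1/p$, and \eqref{eq:average} follows. \done

\subsection{A Lower Bound for All Policies}

\begin{theorem}
\label{th:lower}
Under (A1)--(A3), every policy has cost $C\ge\delta\Psi/600$. If $r=0$ in all cycles, then $C\ge B/4$.
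\end{theorem}
\noindent\textbf{Proof:}
We bound the three costs in turn.

\emph{Step 1: the end of the file.} Suppose $\theta>0$, and consider the content delivered during runs while $\sigma<\Delta_\theta$. In a pause the slack grows as fast as this content, so each pause contributes at most $\Delta_\theta$. During playback the slack falls by $(1-r)/r$ per unit of content. Each playing phase thus contributes at most $(1/\delta-1)\Delta_\theta$.

As in \eqref{eq:omega}, the mean content delivered during runs while $\sigma\ge\Delta_\theta$ is at most $\P(\sigma(\zeta)\ge\Delta_\theta)/\theta$. Therefore
\[
\frac\omega\theta\le\frac{\Delta_\theta}{\delta}\E[1+S]+\frac{\E\sigma(\zeta)}{\theta\Delta_\theta}.
\]
Dividing by $\Delta_\theta$ gives $\omega\Lambda\le C/\delta$. If $\omega>1/2$, then $1+\Lambda\le3C/\delta$ and we are done. From now on $\omega\le1/2$.

\emph{Step 2: short shortages.} We fix $z>0$, and call an epoch \emph{high} if its slack exceeds $z$ and \emph{low} otherwise. At any epoch, the next round is final and has no run with conditional probability $(1-\omega)p$. In that case the slack never falls again. Hence
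\[
\E\sigma(\zeta)\ge(1-\omega)\,p\,z\,\E\#\{\text{high epochs}\}.
\]
We assign each epoch to the phase in force just before it, and time $0$ to the start-up pause. We let $J$ be the number of phases that contain an epoch.

Whether an epoch is the first low epoch of its phase is known at that epoch. A later low epoch in the same phase is separated from it by complete rounds. Their total height is at most $z$ if the phase is playback, and their total gain is at most $z$ if it is a pause. By \eqref{eq:renewal},
\[
\E\#\{\text{low epochs}\}\le\frac{2\,\E J}{p\,n(z)} .
\]
There are $1/p$ epochs on average, so
\begin{equation}
1\le\frac{2\,\E J}{n(z)}+\frac{\E\sigma(\zeta)}{(1-\omega)z}.
\label{eq:phases}
\end{equation}
Taking $z=x_*$ and using $J\le2(1+S)$, we obtain $B\le4C$. If $r=0$ in all cycles then $\omega=0$, so this proves the second statement.

\emph{Step 3: long slow periods.} We call a complete round \emph{marked} if $\varphi(a_i)\ge1$ and the slack at its end is at least $\Delta_i:=\Delta(a_i)$. A marked round satisfies $\Delta_i\le a_i\le H_i$. It is \emph{wasteful} if $M$ increases by at most $\Delta_i/2$ after it. Given the past, this has probability at least
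\[
(1-\omega)\,p\,U_H(\Delta_i/2)\ge\frac1{2n_H(\Delta_i/2)}\ge\frac1{4n_H(\Delta_i)} .
\]
A wasteful round forces $\sigma(\zeta)\ge\Delta_i/2$. If rounds $i<i'$ are both wasteful, then $\Delta_{i'}\le H_{i'}\le\Delta_i/2$. The $\Delta_i$ of the wasteful rounds therefore sum to at most $4\sigma(\zeta)$. Taking expectations,
\begin{equation}
\E\sum_{i\ \text{marked}}\varphi(a_i)\le16\gamma\,\E\sigma(\zeta).
\label{eq:marked}
\end{equation}

We next condition on the history up to the start of a run with $r>0$, on $r$, and on the randomization of the policy. The player learns nothing further until the run or the file ends. Thus the slack $\sigma(a)$ and the number $k(a)$ of interruptions in the run are deterministic functions of the size reached. By \eqref{eq:slopes}, for all $y,z>0$,
\begin{equation}
\big|\{a\le y:\ \sigma(a)<z\}\big|\le(k(y)+1)\,z,
\label{eq:saw}
\end{equation}
where $|\cdot|$ is Lebesgue measure. We define
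\[
h(a)=k(a)+\varphi(a)\1\{\varphi(a)\ge1,\ \sigma(a)\ge\Delta(a)\},
\]
and claim that for every $Y$ within the possible range of sizes,
\begin{equation}
\int_0^Yh(a)\,da\ge\frac1{32}\int_0^Y\varphi(a)\1\{\varphi(a)\ge16\}\,da .
\label{eq:uniform}
\end{equation}
We may assume $\varphi(Y)\ge16$. It suffices to bound the left side below by $Y\varphi(Y)/32$.

If $k(Y/2)\ge\varphi(Y)/16$, the interval $[Y/2,Y]$ already gives this. Otherwise $k(Y/2)+1\le\varphi(Y)/8$. By \eqref{eq:saw} with $z=\Delta(Y)$, we then have $\sigma(a)\ge\Delta(Y)\ge\Delta(a)$ on a subset of $[Y/4,Y/2]$ of measure at least $Y/8$. On this set $\varphi(a)\ge\varphi(Y)/4\ge1$. This proves \eqref{eq:uniform}.

By (A2), the residual OFF duration at the start of the run has a nonincreasing density. The file survives up to size $a$ with probability $e^{-\theta a/(1-r)}$. So the size of the run, restricted to the event that it is completed, has a nonincreasing density. Such a density is a mixture of indicators of intervals $[0,Y]$. Hence \eqref{eq:uniform} also holds with this density as weight.

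Summing over the runs and using \eqref{eq:marked},
\[
\E\sum_{i\le K}\varphi(a_i)\1\{\varphi(a_i)\ge16\}\le32\big(\E S+16\gamma\E\sigma(\zeta)\big).
\]
The right side is at most $512C$. By \eqref{eq:few}, the remaining terms of $L$ contribute at most $16B$. Thus $L\le576C$, and $B+L+\omega\Lambda\le581C/\delta$. \done

\section{Prefetching Via a Counting Rule}
\label{sec:rule}

In this section, we match Theorem \ref{th:lower} by a rule whose only parameters are $\gamma$ and $\theta$.

\subsection{Description of the Rule}

The player starts at once and pauses only when it starves. A starvation always occurs in a run, with $\sigma=0$. Suppose that the $j$th starvation of the session occurs in round $i$, after $k$ earlier starvations in the same run.

\begin{itemize}
\item \textbf{Step 1:} Let $y_k$ be the smaller of $\Delta_\theta$ and the solution $y$ of
\begin{equation}
\gamma y=k\,\hat n_i(y).
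\label{eq:rule}
\end{equation}
For $k=0$, put $y_0=0$.
\item \textbf{Step 2:} Stay paused until $\sigma\ge y_k$ or the current run ends.
\item \textbf{Step 3:} Then stay paused, if necessary, until $\sigma\ge j/\gamma$.
\end{itemize}
The player also resumes when the download ends. Both $\sigma$ and $\hat n_i$ are computed from past arrivals. If $r=0$ in all cycles, then $k$ is always $0$ and only Step 3 remains.

\subsection{Cost of the Rule}

\begin{theorem}
\label{th:upper}
Under (A1)--(A3), the cost $C_{\rm rule}$ of the counting rule satisfies
\[
\frac{\delta\Psi}{600}\le C^*\le C_{\rm rule}\le41\Psi .
\]
If $r=0$ in all cycles, and in particular for every GI/GI/1 playout queue satisfying (A3), then $C_{\rm rule}\le28\,C^*$.
\end{theorem}
\noindent\textbf{Proof:}
The lower bound is Theorem \ref{th:lower}.

We first treat the term $1+\Lambda$, for $\theta>0$. The rule guarantees $\gamma\sigma(\zeta)\le\max(S,\Lambda)$. Consider a pause with index $j\ge\Lambda$ that is followed by another starvation. It ends with at least $\Delta_\theta$ of content in the buffer, and all of it is played before that starvation. Hence $S\le\Lambda+1+\tau/\Delta_\theta$. This gives $\E S\le1+2\Lambda$ and $C_{\rm rule}\le5(1+\Lambda)$.

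It remains to bound the cost by $41(B+L+\omega\Lambda)$. We call the $j$th starvation \emph{early} if $j<B$ and \emph{late} otherwise. We let $k_i$ be the number of starvations in round $i$ beyond the first, with $k_i=0$ if there is none.

\emph{Rounds with a late starvation.} Let $I$ be their number, and let $i<i'$ be consecutive such rounds, both complete. During rounds $i,\dots,i'$ the slack rises from $0$ to at least $x_*$ and returns to $0$. So the heights of these rounds sum to at least $x_*$, and so do their gains. In particular $\sum_{l=i}^{i'}\min(H_l/x_*,1)\ge1$.

There are at least $I-2$ such windows, and each round lies in at most two of them. Thus $I\le2\hat n_{K+1}(x_*)$, and likewise for the gains. It follows that $\E I\le2B$.

By \eqref{eq:slopes}, two late starvations in round $i$ require $a_i\ge x_*$. Therefore
\begin{equation}
\E S\le3B+\E\sum_{i\le K+1}k_i\1\{a_i\ge x_*\}.
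\label{eq:split}
\end{equation}
If $r=0$ in all cycles, the last sum vanishes and $\gamma\sigma(\zeta)\le S$. Then $C_{\rm rule}\le1+6B\le7B\le28C^*$.

\emph{Repeated starvations.} The first $k_i$ pauses of round $i$ end within its run, and their slack is used up within that run. By \eqref{eq:slopes},
\begin{equation}
y_0+y_1+\dots+y_{k_i-1}\le a_i .
\label{eq:teeth}
\end{equation}
For any $z>0$, \eqref{eq:rule} shows that $y_k<\min(z,\Delta_\theta)$ implies $k<\gamma z/\hat n_i(z)$. Consequently
\[
k_i\le1+\frac{\gamma z}{\hat n_i(z)}+\frac{a_i}z+\frac{a_i}{\Delta_\theta}.
\]
We sum this over the rounds with $a_i\ge x_*$ and take expectations. The first term contributes at most $B$ by \eqref{eq:few}. The last contributes at most $\omega\Lambda$ by \eqref{eq:omega}.

For a complete round, we put $\varrho=\varrho_i(\Delta(a_i))$ and choose $z=\Delta(a_i)\min(1,\sqrt\varrho)$. The two middle terms are then at most $2\varphi(a_i)(1+\varrho^{-1/2})$. By \eqref{eq:average} they contribute at most $8L$.

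For the final round we choose $z=\sqrt{a_i/\gamma}$, and the middle terms are at most $2\sqrt{\gamma a_i}$. This round contains a run with probability $\omega$. Given that event and the traffic, the content delivered in the run is an exponential variable of mean $1/\theta$ conditioned to be below some value. Its mean is thus at most $1/\theta$, and the contribution is at most $2\omega\Lambda$. With \eqref{eq:split} we obtain
\begin{equation}
\E S\le4B+8L+3\omega\Lambda .
\label{eq:ES}
\end{equation}

\emph{The final slack.} Suppose that $\gamma\sigma(\zeta)>S$, and that the last pause began in round $i$. That pause was not prolonged by Step 3. So $k_i\ge1$, and the pause was over by the end of its run, with slack at most $z_i:=y_{k_i}\le\Delta_\theta$.

If round $i$ is final, we are on an event of probability $\omega$ and $\gamma\sigma(\zeta)\le\Lambda$. If it is complete, the later complete rounds have total height at most $z_i$. Given the past, this has probability $pU_H(z_i)\le2/n_H(z_i)$. Hence
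\begin{equation}
\gamma\E\sigma(\zeta)\le\E S+\omega\Lambda+2\,\E\!\!\sum_{i\le K,\,k_i\ge1}\!\frac{\gamma z_i}{n_H(z_i)} .
\label{eq:slack}
\end{equation}

We let $x_H\ge x_*$ solve $\gamma x=n_H(x)$, so that $\Delta(x_H)=x_H$ and $\varphi(x_H)=1$. For one term of the sum we drop the index $i$ and put
\[
a'=\max(a,x_H),\quad\Delta'=\Delta(a'),\quad\varrho=\varrho_i(\Delta').
\]
We claim that
\begin{equation}
\frac{\gamma z}{n_H(z)}\le2(1+\varrho^2)\,\varphi(a').
\label{eq:oneterm}
\end{equation}
This is clear if $z\le\Delta'$. If $z>\Delta'$, then \eqref{eq:rule} gives $\gamma z\le k\hat n_i(\Delta')$, that is,
\[
z\le k\varrho\Delta'/\varphi(a').
\]
For $k=1$ this yields $z\le\varrho\Delta'$. For $k\ge2$, note that $y_l\ge(l/k)y_k$ for $l\le k$, because $\hat n_i$ is nonincreasing. Then \eqref{eq:teeth} gives $k\le4a'/z$, and so $z^2\le4\varrho\Delta'^2$.

In both cases $z^2\le2(1+\varrho^2)\Delta'^2$. Since $z\,n_H(z)$ is nondecreasing, $\gamma z/n_H(z)\le(z/\Delta')^2\varphi(a')$. This proves \eqref{eq:oneterm}.

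We have $\varphi(a')\le1+\varphi(a)$. By \eqref{eq:few} and \eqref{eq:average}, the rounds with $a_i\ge x_*$ contribute at most $8(B+L)$ to the expected sum in \eqref{eq:slack}.

A round with $a_i<x_*$ and $k_i\ge1$ contains an early starvation, so there are at most $B$ such rounds. For them $a'=x_H$ and $\varrho\le\varrho_{K+1}(x_H)$. By Lemma \ref{lem:renewal} they contribute at most $8B$. Thus
\[
\gamma\E\sigma(\zeta)\le\E S+\omega\Lambda+32B+16L .
\]
Combining this with \eqref{eq:ES} and $B\ge1$ gives $C_{\rm rule}\le41B+32L+7\omega\Lambda$. \done

\noindent\textbf{Remark 1:} The cost \eqref{eq:cost} excludes the unavoidable waiting time $D$. Adding $\gamma\E D$ to both costs can only improve the ratio. So the guarantee also holds when the total waiting time is charged.

\subsection{Role of the Assumptions}

The next result shows that (A2) cannot simply be dropped, and that independence cannot be replaced by Markov dependence.

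\begin{Proposition}
\label{prop:needed}
Let the file be infinite and $\gamma=1$. No single policy has a bounded ratio $C/C^*$ over
\begin{itemize}
\item[i)] all traffic that satisfies (A1) and (A3) and has deterministic OFF durations, or over
\item[ii)] all Markov fluid channels with at most three states, one of which is absorbing with rate above $1$.
\end{itemize}
\end{Proposition}
\noindent\textbf{Proof:}
Consider a run whose size is uniform on $(0,Y]$ or exponential with mean $Y$. Let $\bar k$ be the mean number of interruptions in it, and $\bar\sigma$ the mean slack at its end. The size exceeds $Y/2$ with probability at least $1/2$, and its density on $[0,Y/2]$ is at least $1/(2Y)$. So \eqref{eq:saw} gives $Y/2\le(2\bar k+1)z+2Y\bar\sigma/z$. Choosing $z=Y/(8\bar k+4)$, we get
\begin{equation}
(\bar k+1)\,\bar\sigma\ge Y/64 .
\label{eq:product}
\end{equation}

i) Let each ON period be empty or an instantaneous burst of content $8Y$, with equal probability. Let each OFF period have rate $1/2$ and duration $4\ell$, where $0<\ell\le Y$. By monotonicity and scaling, $p$ is at least an absolute constant $p_1>0$.

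A player that knows $\ell$ can pause once per run and finish the run with zero slack. Hence $C^*\le1/p_1$. Now fix any one policy and draw $\ell$ uniformly from $(0,Y]$. With probability $1/2$ the session opens with a run of size $\ell$. The average cost is therefore at least $1+(\bar k+p_1\bar\sigma)/2$. By \eqref{eq:product} this is unbounded as $Y\to\infty$.

ii) The first channel has rate $1/2$ for an exponential time of mean $4Y$, and rate $2$ afterwards. A buffer threshold $\sqrt Y$ shows that $C^*=O(Y^{1/2})$.

The second channel inserts between these states a state of rate $1/4$ and mean duration $Y^{3/4}$. Consider the policy that uses threshold $z=Y^{7/12}$ in the first state and threshold $Y^{3/8}$ in the second, and resumes at every change of state. It has $O(Y^{5/12})$ starvations on average. Slack left from the first state survives the second with probability $O(z/Y^{3/4})$. Hence $C^*=O(Y^{5/12})$.

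A single policy behaves identically on both channels during the first state. If its ratio is at most $\Gamma$ on both, then $\bar\sigma=O(\Gamma Y^{1/2})$ and $\bar k+1=O(\Gamma Y^{5/12})$. By \eqref{eq:product}, $\Gamma$ is at least a constant times $Y^{1/24}$. \done

\section{Application to Heavy-Tailed Bursty Traffic}
\label{sec:heavy}

We now evaluate $\Psi$ for a source with a constant ON rate $\lambda>1$ and a constant OFF rate $r\in[0,1)$. The durations $T_{\rm on}$ and $T_{\rm off}$ are independent, and (A1) and (A2) hold. For some $1<\alpha<2$, we assume that as $t\to\infty$
\[
t^\alpha\P(T_{\rm off}>t)\to c_0>0,\qquad t^\alpha\P(T_{\rm on}>t)\to c_1\ge0 .
\]
The traffic intensity is
\[
\rho=\frac{\lambda\E T_{\rm on}+r\E T_{\rm off}}{\E T_{\rm on}+\E T_{\rm off}} .
\]
We also define
\begin{align*}
\beta&=\frac{c_0(1-r)^\alpha-c_1(\lambda-1)^\alpha}{c_0(1-r)^\alpha+c_1(\lambda-1)^\alpha},\\
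g&=\frac\alpha2+\frac1\pi\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big)\in[\alpha-1,1).
\end{align*}

The threshold policy of \cite{Xu} pauses at the start and at each starvation, until the buffer holds $x$ or the download ends. We let $C_{\rm fix}$ be its cost, minimized over $x$ with full knowledge of the law. In this section and the Appendix, $\gamma$ and the traffic law are fixed and $N\to\infty$. The letter $c$ denotes positive constants that do not depend on $N$.

\begin{theorem}
\label{th:heavy}
For this source and an exponential file of mean $N$, the following statements hold. They remain true with $C_{\rm rule}$ in place of $C^*$.
\begin{itemize}
\item[i)] Let $\rho=1$ and $R=N^{1/\alpha}$. If $r>0$, then $C_{\rm fix}=R^{1/2+o(1)}$ and $C^*=R^{\kappa+o(1)}$, where
\begin{equation}
\kappa=\max\Big\{\frac g{1+g},\ \frac1{2+g},\ 1-\frac\alpha2\Big\}<\frac12 .
\label{eq:kappa}
\end{equation}
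If $r=0$, then $C^*=R^{g/(1+g)+o(1)}$.
\item[ii)] Let $\rho>1$ and $r>0$. Then $C_{\rm fix}=\Theta(N^{1-\alpha/2})$. The cost $C^*$ is $\Theta(N^{3/2-\alpha})$ for $\alpha<3/2$, is $O(\log N)$ for $\alpha=3/2$, and is bounded for $\alpha>3/2$.
\item[iii)] Let $\rho<1$ and $r>0$. Then $C^*$ and $C_{\rm fix}$ are both $\Theta(\sqrt N)$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:}
By Theorem \ref{th:upper}, $C^*$ and $C_{\rm rule}$ are both of order $\Psi$. By \eqref{eq:omega},
\begin{equation}
\omega=\frac{r}{1-r}\cdot\frac{\E D}N,\qquad\omega\Lambda=\frac{r\sqrt\gamma}{1-r}\cdot\frac{\E D}{\sqrt N}.
\label{eq:third}
\end{equation}
For $r>0$, a full pause of the threshold policy lasts between $x/\lambda$ and $x/r$. We have $W=M$ at each starvation, and the slack never exceeds $x$. So its cost $C(x)$ satisfies
\begin{equation}
\frac{r\,\E D}x\le\E[1+S]\le C(x)\le1+\frac{\lambda\E D}x+\gamma x .
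\label{eq:fixed}
\end{equation}

i) By Lemmas \ref{lem:counts} and \ref{lem:big} in the Appendix, $\E D=RN^{o(1)}$. They also show that $n(x)$ and $n_H(x)$ both equal $N^{o(1)}\max\{1,(R/x)^g\}$, uniformly in $x\ge1$. Hence $x_*$ and $B$ are $R^{g/(1+g)+o(1)}$. The term $1+\Lambda$ has order $R^{\alpha/2}$ and will not attain the minimum in \eqref{eq:psi}. This settles the case $r=0$, where $L=\omega=0$.

Now let $r>0$. Then \eqref{eq:third} gives $\omega\to0$ and $\omega\Lambda=R^{1-\alpha/2+o(1)}$. Uniformly for $x_*\le a\le R$,
\[
\varphi(a)=N^{o(1)}\,a^{\frac{1+g}{2+g}}R^{-\frac g{2+g}} .
\]
The complete rounds with size in $[a,2a)$ contribute at most $2\varphi(a)n_H(a)$ to $L$. Up to $N^{o(1)}$ this bound is a power of $a$, so it is largest at an endpoint. It equals $BN^{o(1)}$ at $a=x_*$, and $R^{1/(2+g)+o(1)}$ at $a=R$. There are $O(\log N)$ such ranges.

Rounds of size above $R$ contribute at most $\varphi(R)\E D/R$. Conversely, Lemma \ref{lem:big} gives $L\ge c\,\varphi(rR)$. Altogether $\Psi=R^{\kappa+o(1)}$.

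For the threshold policy, \eqref{eq:fixed} gives the upper bound, and the lower bound when $x\le\sqrt R$. Let $x>\sqrt R$, and group each pause with the playing phase after it. Across each such pair except the last, $M$ grows by at least $x/\lambda$.

Among the pairs that contain an epoch, take every second one and choose one epoch in each. Consecutive chosen epochs are separated by complete rounds with $\sum\min(H_l/x,1)\ge1/\lambda$. Hence $J\le4\lambda\hat n_{K+1}(x)$ and $\E J\le4\lambda n_H(\sqrt R)$.

We apply \eqref{eq:phases} with $z=\sqrt R\,N^{-\epsilon}$, for a small $\epsilon>0$. Its first term tends to $0$, so $\E\sigma(\zeta)\ge(1-o(1))z$, uniformly in $x>\sqrt R$. Since $\epsilon$ is arbitrary, $C_{\rm fix}=R^{1/2+o(1)}$.

ii) The values of $Z$ at the ends of cycles form a random walk with negative drift. It stays nonpositive forever with some probability $p_\infty>0$. So $p\ge p_\infty$ and $B\le1/p_\infty$.

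The steps have a right tail of order $h^{-\alpha}$. By Veraverbeke's theorem \cite{Veraverbeke}, the supremum of such a walk exceeds $h$ with probability $O(h^{1-\alpha})$. A run can reach size $h$ only if $\tau\ge h$. Therefore
\[
\P(a_1>h)=O\big(\min(1,h^{1-\alpha})\,e^{-h/N}\big).
\]
Wald's identity and $\varphi(a)\le\sqrt{\gamma a}$ give $\E D=O(N^{2-\alpha})$ and
\[
L=O\Big(1+\int_1^\infty h^{1/2-\alpha}e^{-h/N}dh\Big).
\]
Lemma \ref{lem:big} gives $\E D\ge cN^{2-\alpha}$, so $\omega\Lambda=\Theta(N^{3/2-\alpha})$. The claims on $C^*$ follow.

The start-up pause of the threshold policy lasts at least $\min(x,\tau)/\lambda$. With probability $p_\infty$, independently of $\tau$, there is no run and all of this pause is avoidable. With \eqref{eq:fixed} we get $C(x)\ge c(N^{2-\alpha}/x+\min(x,N))$. The matching upper bound follows from \eqref{eq:fixed} with $x=N^{1-\alpha/2}$.

iii) The law of large numbers gives $\E D\ge cN$, and $\omega\le1$ gives $\E D=O(N)$. By \eqref{eq:third}, $\Psi=\Theta(\sqrt N)$. By \eqref{eq:fixed}, $C_{\rm fix}=O(\sqrt N)$. \done

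\noindent\textbf{Remark 2:} Let $\rho>1$, $r>0$ and $3/2<\alpha<2$, and let the file be infinite. The bounds on $B$ and $L$ in part ii) still hold, so the counting rule has finite cost. Letting $N\to\infty$ in Lemma \ref{lem:big} shows that $\E D=\infty$. By \eqref{eq:fixed}, every fixed threshold then has an infinite expected number of starvations.

\section{Numerical Examples}
\label{sec:num}

We specialize Theorem \ref{th:heavy} to $c_1=0$, which covers light-tailed ON periods. Then $g=\alpha-1$, and the third term of \eqref{eq:kappa} is never the largest. For $\rho=1$ and $r>0$,
\[
\lim_{N\to\infty}\frac{\log C^*}{\log N}=
\begin{cases}
\dfrac1{\alpha(\alpha+1)} & \text{if }\alpha\le\dfrac{1+\sqrt5}2,\\[3mm]
\dfrac{\alpha-1}{\alpha^2} & \text{otherwise}.
\end{cases}
\]
Above the golden ratio, the cost comes from many short shortages. Below it, the cost comes from the few longest slow periods. Table \ref{tab:exp} lists some values of the exponents, evaluated from the formulas.

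\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$\rho=1$} & \multicolumn{2}{c|}{$\rho>1$}\\
\hline
$\alpha$ & $C^*$ & $C_{\rm fix}$ & $C^*$ & $C_{\rm fix}$\\
\hline
1.2 & 0.379 & 0.417 & 0.300 & 0.400\\
1.5 & 0.267 & 0.333 & 0 & 0.250\\
1.8 & 0.247 & 0.278 & 0 & 0.100\\
\hline
\end{tabular}
\caption{Growth exponents in $N$ for $c_1=0$ and $r>0$}
\label{tab:exp}
\end{table}

\section{Conclusion and Discussion}
\label{sec:conclusion}

Under (A1)--(A3), we have determined the optimal prefetching cost up to a factor $O(1/\delta)$. A rule that counts starvations and past shortages achieves it without knowing the traffic law. For the heavy-tailed sources of Section \ref{sec:heavy} with $r>0$ and $\rho\ge1$, this rule beats the best fixed threshold by a power of the mean file size.

Our constants are too large to predict numerical performance, and the best achievable ratio remains open. We have not treated a player that is told the file size in advance. Proposition \ref{prop:needed} shows that a similar guarantee for general Markov channels requires some prior knowledge of the channel.

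\section*{Appendix}

\subsection{Asymptotic Analysis}

We work in the setting of Section \ref{sec:heavy}. We let $Z_k$ and $Y_k$ be the values of $Z$ and $A$ after $k$ cycles, ignoring the end of the file.

If $\rho=1$, the walk $Z_k$ is centered. Then $Z_k/k^{1/\alpha}$ converges in law to a strictly stable variable with index $\alpha$ and skewness $\beta$ \cite{Feller}. This variable has a continuous law and is positive with probability $g/\alpha$ \cite{Zolotarev}.

\begin{lemma}
\label{lem:counts}
Let $\rho=1$ and $R=N^{1/\alpha}$. Uniformly in $x\ge1$, both $n_H(x)$ and $n(x)$ equal $N^{o(1)}\max\{1,(R/x)^g\}$. Moreover $\E D\le RN^{o(1)}$.
\end{lemma}
\noindent\textbf{Proof:}
The first round ends with cycle $T=\min\{k:Z_k>0\}$. Given the traffic, it is complete with probability $e^{-\theta Y_T}$. For $s>0$ and $z\ge0$ we put
\[
\Phi(s,z)=1-\E[e^{-sY_T-zZ_T};\,T<\infty].
\]
We apply Baxter's identity \cite[XVIII.3]{Feller} to the step law tilted by $e^{-sY_1}$, with generating variable $\E e^{-sY_1}<1$. It gives
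\[
-\log\Phi(s,z)=\sum_{k\ge1}\frac{u_k}k,\quad u_k=\E[e^{-sY_k-zZ_k};\,Z_k>0].
\]
Let $\theta\le s\le2$ and $0\le z\le1$, and put $m=\min(1/s,z^{-\alpha})$. Given $\epsilon>0$, there is a constant $Q$ with the following properties.
\begin{itemize}
\item For $Q\le k\le m/Q$, $|u_k-g/\alpha|\le\epsilon$. Indeed, $sY_k$ and $zZ_k$ are then small in probability.
\item For $k\ge Qz^{-\alpha}$, $u_k\le\epsilon$, because the stable limit has no atom at $0$.
\end{itemize}
We also have $u_k\le e^{-csk}$, so the terms with $k\ge1/s$ sum to $O(1)$. The indices not covered by these three estimates contribute $O(\log Q)$. Hence, uniformly,
\[
\Phi(s,z)=m^{-g/\alpha}N^{o(1)} .
\]
Now $p=\Phi(\theta,0)$. Since $1-e^{-t}$ is within a constant factor of $\min(t,1)$, the product $p\,n_H(x)$ is within a constant factor of $\Phi(\theta,1/x)$. This proves the claim for $n_H$.

If $r>0$, then $G_i\ge rH_i$ and so $n_G\ge r\,n_H$. If $r=0$, the gain of a complete first round is at least its ON time $Y_T/\lambda$. So $p\,n_G(x)\ge\Phi(\theta+1/(\lambda x),0)$. Since $\alpha>1$, this gives $n_G(x)\ge N^{-o(1)}n_H(x)$. The claim for $n$ follows.

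Finally, let $\nu$ be the cycle in which the file ends. It is a stopping time for the filtration generated by $\tau$ and the cycles. We have $\E\nu=\sum_{k\ge0}\E e^{-\theta Y_k}=O(N)$ and $D\le\max_{0\le k\le\nu}Z_k$.

Let $1<\alpha'<\alpha$. The von Bahr--Esseen inequality \cite{Bahr} bounds the moment of order $\alpha'$ of a martingale by twice the sum of those of its increments. With Doob's inequality it gives $\E D^{\alpha'}=O(\E\nu)$. We then let $\alpha'$ approach $\alpha$. \done

\begin{lemma}
\label{lem:big}
Put $h=N^{1/\alpha}$ if $\rho=1$, and $h=N$ if $\rho>1$. For large $N$, some complete round has height above $h$ with probability at least $cNh^{-\alpha}$.
\end{lemma}
\noindent\textbf{Proof:}
We choose $\epsilon>0$ so small that, with probability at least $1/2$, $|Z_k|\le h$ and $Y_k\le N$ for all $k\le\epsilon N$. This is possible by the law of large numbers and, when $\rho=1$, by the tightness of $\max_{k\le m}|Z_k|/m^{1/\alpha}$.

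For $k\le\epsilon N$, let $E_k$ be the event that the following three conditions hold.
\begin{itemize}
\item The above bounds hold for the first $k-1$ cycles.
\item The $k$th ON duration is at most its median.
\item The $k$th OFF duration, multiplied by $1-r$, lies in $(4h,5h]$.
\end{itemize}
Then $\P(E_k)\ge ch^{-\alpha}$. For large $N$ we have $Z_k>2h$ on $E_k$. So the events are disjoint, and on $E_k$ cycle $k$ contains a run of height above $h$.

On $E_k$ we also have $Y_k=O(N)$. The run is therefore completed with conditional probability bounded away from zero. Summing over $k$ proves the lemma. \done

\end{document}
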